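# THE INFLATION OF THE GINI INEQUALITY INDEX UNDER KERNEL SMOOTHING: A SHARP LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND PROBLEM STATEMENT

A sample of incomes is usually asked two questions: what the distribution looks like, and how unequal it is. Conti and Giorgi (2001) proposed to answer both with one object, by estimating the density $f$ with the kernel method and computing the Gini index of the estimate. They proved that this index is asymptotically normal around the population index $R$ when the bandwidth is $h=o(n^{-1/2})$. In their Remark 3 they noted that such a bandwidth is too small for estimating $f$, and suggested that their confidence interval could be used however slowly $h$ tends to zero.

The difficulty is that spreading each income around its own value increases inequality (Atkinson, 1970). The index of a kernel estimate therefore exceeds the sample index $R_n$, and we call the difference the *inflation*. With a common bandwidth it is at least of order $h^2$, so the suggestion fails for $h\sim n^{-1/5}$. Obstructions of this kind are familiar; see Hjort and Walker (2001) for the distribution function, and Bickel and Ritov (2003) for plug-in estimation in general. The usual remedy is a kernel of higher order (Giné and Nickl, 2008), but then the estimate may take negative values.

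Such calculations concern particular estimators. The kernel method is much wider, since each observation may receive its own bandwidth, chosen from the data. This freedom has been used to reduce the bias of the density estimate (Abramson, 1982; Jones, McKay and Hu, 1994; Giné and Sang, 2013). To our knowledge, there is no result on how much inflation remains unavoidable once it is allowed.

In this paper we determine that amount, including its constant. Let $r\to0$ and $\sqrt n\,r\to\infty$, and let $f$ be bounded and piecewise continuous, with mean $\mu>0$. Replace each observation by any probability density having that observation as its mean. The choice may use the whole sample, and even $f$. If the resulting estimate $g$ is within $L^2$ distance $r$ of $f$, then

$$R(g)-R_n\ \ge\ (1-o_p(1))\,\frac{\kappa}{n^2r^3},\qquad \kappa=\frac{2}{5\mu}\Big(\frac35\Big)^{3/2}\Big(\gamma\int f^{6/5}\Big)^{5/2}. \tag{1}$$

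Here $\gamma$ is a universal constant, defined by an obstacle problem for integrated Brownian motion. When $f$ is smooth and has finite variance, (1) is attained with *every* symmetric probability kernel of bounded variation and finite variance, by choosing only the individual bandwidths. At the usual integrated squared error $n^{-4/5}$, the least inflation is thus of order $n^{-4/5}$, against at least $n^{-2/5}$ for the common bandwidth $h\sim n^{-1/5}$.

Several ideas come from earlier work. Smooth majorants of integrated Brownian motion appear in the study of convex density estimation by Groeneboom, Jongbloed and Wellner (2001). For the convex least squares estimator, Balabdaoui and Wellner (2007) bounded the gap between the estimated and empirical integrated distribution functions by $O((\log n/n)^{4/5})$. Lifshits and Setterqvist (2015) obtained a limiting energy per unit time in a first order Brownian obstacle problem. That a random sample becomes very regular after deleting a few points was shown by Dwivedi *et al.* (2019) and by Bilyk and Steinerberger (2025); we prove the nested version we need.

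The lower bound is Proposition 3, and its sharpness is Proposition 7. Under further conditions, Proposition 8 gives bandwidths computed from the data which attain the bound and yield valid confidence intervals for $R$.

## 2. INFLATION OF GINI'S INDEX: BASICS AND LOWER BOUND

Let $X_1,\dots,X_n$ be independent, with law $P$, distribution function $F$ and density $f$. Let $P_n$, $F_n$ and $\hat\mu$ be the empirical law, distribution function and mean, and put $\xi=P_n-P$. We write $\|\cdot\|$ for the $L^2$ norm, and $L_h=h^{-1}L(\cdot/h)$ for any function $L$. Derivatives are taken in the sense of distributions, and constants $C$ may change from line to line. In this section we assume:

**(A1)** $f$ is bounded, is continuous except at finitely many points, and has finite mean $\mu>0$.

Let $\mathcal S_n$ be the set of all square integrable densities $g=n^{-1}\sum_i g_i$, where $g_i$ is a probability density with mean $X_i$. If $K$ is a bounded symmetric density, normalized to have variance one, then $\mathcal S_n$ contains

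$$\hat f_{\mathbf h}(x)=\frac1n\sum_{i=1}^nK_{h_i}(x-X_i),\qquad \mathbf h=(h_1,\dots,h_n)\in(0,\infty)^n. \tag{2}$$

Let $\Delta(\cdot)$ denote the mean absolute difference between two independent draws from a law. For $g\in\mathcal S_n$, with distribution function $G$, we have $R(g)=\Delta(g)/(2\hat\mu)$ and $R_n=\Delta(P_n)/(2\hat\mu)$. Define

$$D(g)=\tfrac12\{\Delta(g)-\Delta(P_n)\}=\hat\mu\{R(g)-R_n\},\qquad u_g(x)=\tfrac12\int|x-y|\,d(G-F_n)(y).$$

By Jensen's inequality $u_g\ge0$. Moreover $u_g'=G-F_n$ and $D(g)=\int u_g\,d(G+F_n)$. Integration by parts gives $\int u_g\,d(G-F_n)=-\|G-F_n\|^2$. Hence

$$2\int u_g\,g\ \le\ D(g)\ \le\ 2\int u_g\,dP_n. \tag{3}$$

The function $M(x)=2\int(y-|x|)_+K(y)\,dy$ is a symmetric density bounded by one. Direct calculation gives

$$u_{\hat f_{\mathbf h}}=\frac1{2n}\sum_ih_i^2M_{h_i}(\cdot-X_i),\qquad K_h*\phi-\phi=\tfrac12h^2M_h*\phi''. \tag{4}$$

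*Remark 1.* Take a common nonrandom bandwidth with $h\to0$ and $nh\to\infty$. Both $M_h*P_n$ and $K_h*P_n$ converge to $f$ in $L^2$, in probability, so (3) and (4) give $D\ge(1-o_p(1))h^2\|f\|^2$. If $f$ has finite variance and $nh^4\to\infty$, an interval of length $O_p(n^{-1/2})$ centred at the smoothed index therefore has coverage tending to zero.

We now define $\gamma$. For $y\in C[0,T]$ let

$$V_T(y)=\inf\Big\{\int_0^T(H'')^2+2\int_0^T(H-y)\ :\ H''\in L^2(0,T),\ H\ge y\Big\}. \tag{5}$$

This quantity is unchanged when an affine function is added to $y$. Adding a constant to $H$ shows that

$$|V_T(y)-V_T(\tilde y)|\le4T\|y-\tilde y\|_\infty,\qquad V_T(0)=0.$$

Since $\|H\|_\infty\le C_T(\|H''\|+\int|H|)$, every admissible $H$ satisfies

$$\|H-y\|_\infty\le C_T\Big\{\|H''\|+\int_0^T(H-y)+\|y\|_\infty\Big\}. \tag{6}$$

Let $Y(t)=\int_0^tW$, where $W$ is standard Brownian motion. From now on $T$ is a positive integer.

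*Proposition 1.* The limit

$$\gamma=\lim_{T\to\infty}T^{-1}\mathrm E[V_T(Y)]=\sup_TT^{-1}\mathrm E[V_T(Y)]$$

exists, and $0<\gamma<\infty$. Furthermore, $\mathrm E[V_T(Y)^2]\le CT^2$.

*Proof.* Restricting $H$ to subintervals gives $V_{T+T'}(Y)\ge V_T(Y)+V_{T'}(Y(T+\cdot))$. The process $Y(T+\cdot)$ is a copy of $Y$ plus an affine function. The expectations are thus superadditive, so the limit exists and equals the supremum. If $V_1(Y)=0$, then $Y$ is an $L^1$ limit of affine functions on $[0,1]$, and hence affine. This has probability zero, so $\gamma>0$.

Let $\psi(\cdot-k)$, $k\in\mathbb Z$, be a smooth partition of unity, with $\psi\ge0$ supported in $[-1,1]$. Let $l_k$ be the tangent to $Y$ at $k$, and put

$$m_k=\max\{|W(t)-W(k)|:t\ge0,\ |t-k|\le1\},\qquad H=\sum_{k\ge0}\psi(\cdot-k)(l_k+m_k).$$

Since $|Y-l_k|\le m_k$ within distance one of $k$, we have $H\ge Y$. On $[k,k+1]$ both $H-Y$ and $|H''|$ are at most $C(m_k+m_{k+1})$. Thus $V_T(Y)\le C\sum_{k\le T}(m_k+m_k^2)$, which proves the remaining assertions. ∎

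It is convenient to combine the two errors in one criterion. For a scale $b>0$ put

$$\varepsilon=(nb)^{-1/2},\qquad\delta=\varepsilon b^2,\qquad Q_b(g)=\frac{\|g-f\|^2}{\varepsilon^2}+\frac{D(g)}{\delta},\qquad\Gamma=\gamma\int f^{6/5}. \tag{7}$$

Limits involving $b$ are taken as $b\to0$ and $nb\to\infty$.

Let $\mathcal X$ be a finite union of disjoint compact intervals on which $f$ is positive and continuous. Fill each interval, from left to right, with consecutive *blocks* $B=(x,x+T\ell]$, discarding the last incomplete one. Here $x=x_B$, and

$$\ell=bf(x)^{-1/5},\qquad c=\delta f(x)^{1/5},\qquad Y_B(t)=\frac1c\int_x^{x+t\ell}\xi((x,z])\,dz\quad(0\le t\le T).$$

Suppose that $u$ is continuous on the closure of $B$, and that $\alpha=u''+\xi$ is square integrable in its interior. Set $v(t)=u(x+t\ell)/c$ and $H=v+Y_B$. Then $H''(t)=\ell^2\alpha(x+t\ell)/c$, and

$$\frac1{\varepsilon^2}\int_B\alpha^2=bf(x)\int_0^T(H'')^2,\qquad\frac1\delta\int_Bu=b\int_0^Tv. \tag{8}$$

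Conversely, every $H$ admissible for $V_T(Y_B)$ defines such a function $u\ge0$.

*Proposition 2.* Fix $\mathcal X$ and $T$. Uniformly over the blocks, $Y_B$ converges in law to $Y$ in $C[0,T]$, and $\mathrm E\|Y_B\|_\infty^4=O(1)$. If $\Phi$ is Lipschitz on $C[0,T]$, then $\Sigma=\sum_Bbf(x_B)\Phi(Y_B)$ satisfies

$$\mathrm E[\Sigma]\to\frac{\mathrm E[\Phi(Y)]}T\int_{\mathcal X}f^{6/5},\qquad\mathrm{Var}(\Sigma)\le Cb.$$

*Proof.* Take any sequence of blocks, and put $T_i=(X_i-x)/\ell$. Then $Y_B(t)$ is the centred version of

$$\{nf(x)\ell\}^{-1/2}\sum_i(t-T_i)_+1\{T_i>0\}.$$

The summands are $O(\varepsilon)$, and the covariances converge to $\int_0^T(t-z)_+(t'-z)_+dz$, which are those of $Y$. The Lindeberg theorem gives convergence of the finite dimensional laws. The binomial fourth moment gives $\sup_t\mathrm E[Y_B'(t)^4]=O(1)$, which implies tightness and the moment bound. The limit of $\mathrm E[\Sigma]$ follows because $bf(x_B)=f(x_B)^{6/5}|B|/T$.

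Changing one observation changes at most two of the $Y_B$, each by $O(\varepsilon)$. The inequality of Efron and Stein (1981) bounds the variance by half the sum of the mean squared changes caused by resampling single observations. It yields $\mathrm{Var}(\Sigma)\le Cn(b\varepsilon)^2=Cb$. ∎

We can now prove the lower bound. It holds simultaneously for all members of $\mathcal S_n$, so it applies to every rule for choosing kernels and bandwidths.

*Proposition 3.* Assume (A1), and let $0<\eta<1$.

(I) Let $b_n'\le b_n''$, with $nb_n'\to\infty$ and $b_n''\to0$. With probability tending to one, $Q_b(g)\ge(1-\eta)\Gamma$ for all $g\in\mathcal S_n$ and all $b\in[b_n',b_n'']$.

(II) Let $r_n'\le r_n''$, with $\sqrt n\,r_n'\to\infty$ and $r_n''\to0$. With probability tending to one, for all $r\in[r_n',r_n'']$ and all $g\in\mathcal S_n$ with $\|g-f\|\le r$,

$$R(g)-R_n\ge(1-\eta)\frac{\kappa}{n^2r^3}.$$

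*Proof.* (I) Fix $\mathcal X$, $T$ and $A>0$. The functional

$$\Phi(y)=\min\{V_T(y),\,(A-\|y\|_\infty)_+\}$$

is Lipschitz and bounded by $A$. Apply (8) to $u=u_g$, for which $\alpha=g-f$. By (3),

$$Q_b(g)\ge\sum_Bbf(x_B)\Big\{\int_0^T(H'')^2+2\int_0^Tv\tilde g\Big\}, \tag{9}$$

where, on each block,

$$\tilde g(t)=\frac{g(x+t\ell)}{f(x)}=\frac{f(x+t\ell)}{f(x)}+\varepsilon f(x)^{-2/5}H''(t).$$

We claim that each bracket in (9) is at least $\Phi(Y_B)-o(1)$, with a nonrandom error independent of $g$ and $B$. This is immediate if $\|Y_B\|_\infty\ge A$ or $\int(H'')^2\ge A$. Otherwise $\int|\tilde g-1|=o(1)$, while (6) gives $\|v\|_\infty\le C(1+\int v)$. Therefore

$$\int v\tilde g\ge(1-o(1))\int v-o(1).$$

Since $v\ge0$, the function $H$ is admissible in (5). The bracket is then at least $(1-o(1))V_T(Y_B)-o(1)$, which proves the claim.

As $A\to\infty$, $\Phi$ increases to $V_T$. Given $\eta'>0$, we may thus choose $\mathcal X$, $T$ and $A$ so that the limiting mean in Proposition 2 exceeds $(1-\eta'/2)\Gamma$. By Chebyshev's inequality, whenever $b$ and $1/(nb)$ are small enough,

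$$\inf_{g\in\mathcal S_n}Q_b(g)\ge(1-\eta')\Gamma$$

outside an event of probability at most $Cb$.

Apply this to the values $b_n''(1+\eta')^{-j}$, $j\ge0$, which are at least $b_n'/(1+\eta')$. The exceptional probabilities sum to $O(b_n'')$. Finally, $Q_{tb}\ge(1+\eta')^{-3/2}Q_b$ for $1\le t\le1+\eta'$. Taking $\eta'$ small proves (I).

(II) Put $\Gamma'=(1-\eta')\Gamma$, and define $b$ by $nbr^2=\frac35\Gamma'$. By (I), with probability tending to one and simultaneously in $r$ and $g$,

$$D(g)\ge\tfrac25\Gamma'\delta=\tfrac25\big(\tfrac35\big)^{3/2}(\Gamma')^{5/2}n^{-2}r^{-3}.$$

Since $\hat\mu\to\mu$, the assertion follows for small $\eta'$. ∎

*Remark 2.* Suppose that $g_n\in\mathcal S_n$ and $R(g_n)-R_n=o_p(n^{-1/2})$. Applying (II) with $\sqrt n\,r$ tending to infinity slowly enough shows that $\sqrt n\|g_n-f\|\to\infty$ in probability. Thus a negligible inflation excludes the parametric rate for the density, even when $f$ is known.

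## 3. ATTAINMENT OF THE BOUND AND CONFIDENCE INTERVALS

This section shows that the estimators (2) already attain the bound. We assume:

**(A2)** In addition to (A1), $f$ has finite variance and bounded variation, and $f''\in L^2(\mathbb R)$. The kernel $K$ is a symmetric density of bounded variation with variance one.

In particular, $f$ is Lipschitz. Finite mixtures of lognormal densities satisfy (A2), with the normal, Epanechnikov or uniform kernel.

Three elementary inequalities will be used repeatedly. First, for every finite signed measure $\rho$,

$$\|K_h*\rho\|^2\le\frac C{h^3}\int_0^h\!\!\int_{\mathbb R}\rho((x,x+t])^2\,dx\,dt. \tag{10}$$

To see this, apply Plancherel's theorem to both sides. At frequency $z$, bounded variation bounds the multiplier on the left by $C\min\{1,(hz)^{-2}\}$. The multiplier on the right is a constant times $(hz)^{-2}\{1-\sin(hz)/(hz)\}$, which is bounded below by a positive multiple of the same minimum.

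Second, the Cauchy–Schwarz inequality with weight $1+x^2$ gives

$$\int P((x,x+t])^{1/2}dx\le C\sqrt t,\qquad0<t\le1. \tag{11}$$

Third, for $I=(x,x+t]$ put $\xi^*(I)=\sup_{z\in I}|\xi((x,z])|$. Then

$$\mathrm E[\xi^*(I)^2]\le CP(I)/n. \tag{12}$$

For $P(I)\le1/2$ this follows from Doob's inequality for the martingale $(G_n(s)-s)/(1-s)$, where $G_n$ is a uniform empirical distribution function. Larger intervals are split in two.

The next proposition finds a fraction $p$ of the sample whose removal leaves a measure very close to $(1-p)P$. The construction uses the running maximum familiar from queueing theory.

*Proposition 4.* Assume (A2). There are nonnegative random measures $\nu_p$, $0<p\le1$, nondecreasing in $p$, with $\nu_1=P_n$ and $\nu_p(\mathbb R)=p$, such that $\rho_p=\nu_p-pP-\xi$ satisfies

$$\mathrm E\|K_h*\rho_p\|^2\le\frac C{p\,(nh)^{3/2}},\qquad0<h\le1. \tag{13}$$

The constant depends only on $f$ and $K$.

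*Proof.* Let $G_n$ be the empirical distribution function of $U_i=F(X_i)$, extended to the line by $G_n(t+1)=G_n(t)+1$. Put

$$Z(t)=\sup_{s\le t}\{G_n(s)-(1-p)s\},$$

$$\Lambda(t)=Z(t)-G_n(t)+(1-p)t=\sup_{0\le s\le1}\{(1-p)s-G_n(t)+G_n(t-s)\}.$$

The function $Z$ is a step function, and $Z(t+1)=Z(t)+p$. Its jump at $U_i$ is $(n^{-1}-\Lambda(U_i-))_+$. Let $\nu_p$ place this mass at $X_i$. Since $\Lambda$ is nonincreasing in $p$ and vanishes for $p=1$, the first assertions hold. Moreover, almost surely,

$$\rho_p((x,y])=\Lambda(F(y))-\Lambda(F(x))\qquad\text{for all }x<y. \tag{14}$$

For fixed $t$, the variable $n\Lambda(t)$ has the law of $\sup_{0\le s\le1}\{n(1-p)s-nG_n(s)\}$. Replace the sample size by an independent Poisson variable $N$ of mean $n$, so that $nG_n$ becomes a Poisson process $\Pi$ of rate $n$. On $\{N\le n\}$, which has probability at least $1/2$, this can only increase the supremum. The process $\exp[p\{n(1-p)s-\Pi(s)\}]$ is a supermartingale, because $p(1-p)+e^{-p}-1\le0$. Hence

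$$\Pr(n\Lambda(t)>z)\le2e^{-pz},\qquad\mathrm E[\Lambda(t)^2]\le4(np)^{-2}.$$

Let $I=(x,x+t]$ and $q=P(I)$. The definition of $Z$ gives $0\le\nu_p(I)\le\xi^*(I)+pq$, so that $|\rho_p(I)|\le2\xi^*(I)+pq$. Together with (12) and (14), this gives

$$\mathrm E[\rho_p(I)^2]\le C\min\Big\{\frac1{(np)^2},\ \frac qn+p^2q^2\Big\}\le\frac C{np}\Big(\frac qn\Big)^{1/2}.$$

For the last inequality, use the first entry of the minimum when $q\ge1/(np^2)$, and the second otherwise. Now (10) and (11) yield (13). ∎

Next we join solutions of the problems (5) into one function on the line.

*Proposition 5.* Assume (A2). Let $L$ be a smooth compactly supported density, and let $\eta>0$. There are a compact set $\mathcal X\subset\{f>0\}$, a constant $C'$, and random continuous functions $u$ vanishing outside $\mathcal X$, such that $0\le u\le C'\delta$ and

$$\limsup\ \mathrm E\Big[\frac{\|L_b*(u''+\xi)\|^2}{\varepsilon^2}+\frac2\delta\int uf\Big]\le\Gamma+\eta. \tag{15}$$

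*Proof.* On each block choose an admissible $H$ whose cost in (5) is at most $V_T(Y_B)+1$. Taking the first suitable polynomial with rational coefficients makes this choice measurable. Let $u_B\ge0$ and $\alpha_B=u_B''+\xi$ be the corresponding functions on $B$.

Call $B$ *good* if $\|Y_B\|_\infty\le A$, and *bad* otherwise. Let $\chi_0$ be smooth and compactly supported in $(0,1)$, with $0\le\chi_0\le1$. Define $\chi(x+t\ell)=\chi_0(t/T)$ on every block, and $\chi=0$ elsewhere. Put $u=\chi u_B$ on good blocks, and $u=0$ elsewhere. By (6), $0\le u\le C'\delta$. Differentiating,

$$u''+\xi=\sum_{\rm good}\chi\alpha_B+(1-\chi)\xi+\sum_{\rm good}\{2(\chi'u_B)'-\chi''u_B\}+\sum_{\rm bad}1_B\chi\xi.$$

Let $S_1,\dots,S_4$ be the convolutions of these four terms with $L_b$.

Convolution with a density does not increase the norm. By (8) and Propositions 1 and 2,

$$\limsup\mathrm E\Big[\varepsilon^{-2}\|S_1\|^2+2\delta^{-1}\int uf\Big]\le(\gamma+T^{-1})\int f^{6/5}.$$

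Since $\chi$ is nonrandom, a variance calculation gives

$$\limsup\varepsilon^{-2}\mathrm E\|S_2\|^2\le\|L\|^2\Big\{P(\mathcal X^c)+\int_0^1(1-\chi_0)^2\Big\}.$$

For large $T$ the blocks are longer than the support of $L_b$. The squared norms of $S_3$ and $S_4$ are then at most twice the sums of the squared norms of their block contributions. There are at most $C/(Tb)$ blocks. By Young's inequality and (8), a good block contributes to $S_3$ a function of norm at most

$$\big(2\|L_b'\|\,\|\chi'\|_\infty+\|L_b\|\,\|\chi''\|_\infty\big)\int_Bu_B\le C\varepsilon\sqrt b\,\frac{V_T(Y_B)+1}T.$$

Propositions 1 and 2 now give $\limsup\varepsilon^{-2}\mathrm E\|S_3\|^2\le C/T$, with $C$ independent of $T$ and $A$.

Inside a bad block we have $\xi=y''$, where $y(x+t\ell)=cY_B(t)$. Write $\chi y''=(\chi y)''-2(\chi'y)'+\chi''y$. Young's inequality bounds the norm of the contribution to $S_4$ by $C_T\varepsilon\sqrt b\,\|Y_B\|_\infty$. The fourth moment bound of Proposition 2 gives $\limsup\varepsilon^{-2}\mathrm E\|S_4\|^2\le C_T/A^2$.

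Choose first $\mathcal X$ and $\chi_0$, then $T$, and finally $A$. The last three terms become arbitrarily small, and Minkowski's inequality gives (15). ∎

We now turn $u$ into bandwidths. Let $\mathcal H=\{2^{-j}b:j=0,1,\dots,\lfloor\log_2n\rfloor\}$.

*Proposition 6.* Assume (A2), and let $b\to0$, $nb\to\infty$. For every $\eta>0$ there are a constant $C'$ and, for large $n$, bandwidths $\mathbf h\in\mathcal H^n$, depending on the sample and on $f$, such that

$$\frac1n\sum_ih_i^2\le C'\delta,\qquad\limsup\Pr\big(Q_b(\hat f_{\mathbf h})>\Gamma+\eta\big)\le\eta.$$

*Proof.* Fix a small negative power of two, $\theta$. Choose a smooth, symmetric, compactly supported density $L$, and a negative power of two $\tau\le\theta$, such that

$$\|K_\theta-M_\tau*L\|\le\theta. \tag{16}$$

This is done by approximating $K_\theta$ by $L$ and then taking $\tau$ small. Let $u$ be given by Proposition 5, with $\theta$ in place of $\eta$. In this proof $C$ depends only on $f$ and $K$, whereas $C'$ and the order symbols may depend on $\theta$.

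Put $m=\lfloor\frac47\log_2(1/\varepsilon)\rfloor$, $a_j=2^{j-m}b$ and $p_j=2^{-7j/4}$. Define $J$, $k$ and $s$ by $a_J=\theta b$ and $a_k=s=\tau b$. For large $n$ we have $1\le k\le J$, and $a_0,\dots,a_J\in\mathcal H$. Furthermore,

$$\varepsilon\Big(\frac b{a_j}\Big)^{7/4}\le p_j\le4\varepsilon\Big(\frac b{a_j}\Big)^{7/4},\qquad na_0\ge\varepsilon^{-10/7},\qquad\sum_{j=0}^Jp_ja_j^2\le C\theta^{1/4}\delta. \tag{17}$$

A chain of measures $P_n=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_{J+1}=0$ defines the density

$$\sum_{j=0}^JK_{a_j}*(\lambda_j-\lambda_{j+1})=K_{a_0}*P_n+\sum_{j=1}^J(K_{a_j}-K_{a_{j-1}})*\lambda_j. \tag{18}$$

Here $\lambda_j$ is the part of the sample receiving a bandwidth of at least $a_j$. For the moment, an observation may be divided among several bandwidths.

*Step 1: removing the fluctuations below the scale $\theta b$.* Let $g^0$ be (18) with $\lambda_j=\nu_{p_j}=\xi+p_jP+\rho_{p_j}$ for $j\le J$. The terms in $\xi$ telescope, so that $g^0=f+K_{\theta b}*\xi+\zeta$, where

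$$\zeta=\sum_{j=0}^J(p_j-p_{j+1})(K_{a_j}*f-f)+\sum_{j=1}^J(K_{a_j}-K_{a_{j-1}})*\rho_{p_j},$$

and $p_{J+1}$ is read as zero. By (4) and (17), the first sum has norm $O(\delta)=o(\varepsilon)$. By (13) and (17), the $j$-th term of the second has expected squared norm at most $C\varepsilon^2(a_j/b)^{1/4}$. Thus, for large $n$,

$$\mathrm E\|\zeta\|^2\le C\theta^{1/4}\varepsilon^2. \tag{19}$$

*Step 2: inserting $u$.* Put $w=2s^{-2}L_b*u$ and $\omega=w/f$, with $\omega=0$ where $w=0$. For large $n$, $f$ is bounded away from zero on the support of $w$. Hence, for a nonrandom $\beta=O(\varepsilon)$,

$$0\le\omega\le\beta,\qquad\|\omega'\|_\infty=O(\varepsilon/b),\qquad\|w''\|=O(\varepsilon/b^2).$$

From now on use the chain

$$\lambda_j=(1-\beta)\nu_{p_j}+1\{j\le k\}\,\omega P_n,\qquad1\le j\le J. \tag{20}$$

Since $\omega P_n=w+\omega\xi$, its density (18) is

$$g^1=g^0+\beta(K_{a_0}*P_n-g^0)+(K_s-K_{a_0})*(w+\omega\xi).$$

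The second term is $o_p(\varepsilon)$ in norm, because $K_{a_0}*P_n$ and $g^0$ both converge to $f$ in $L^2$, in probability. For intervals $I$ of length at most $b$, integration by parts gives $|\int_I\omega\,d\xi|\le C'\varepsilon\,\xi^*(I)$. By (10) and (12),

$$\mathrm E\|K_h*(\omega\xi)\|^2\le C'\varepsilon^2/(nh)=o(\varepsilon^2),\qquad h\in\{a_0,s\}.$$

By (4), $(K_s-K_{a_0})*w$ equals $M_s*L_b*u''$ up to a term of norm $O(\varepsilon a_0^2/b^2)=o(\varepsilon)$. We have obtained, in $L^2$,

$$g^1-f=M_s*L_b*(u''+\xi)+(K_\theta-M_\tau*L)_b*\xi+\zeta+o_p(\varepsilon). \tag{21}$$

By (16), the second term has expected squared norm at most $\theta^2\varepsilon^2$.

*Step 3: one bandwidth for each observation.* Let $A_j(x)=n\lambda_j((-\infty,x])$. Define $N_0=A_0$ and

$$N_j(x)=\Big\lfloor\sup_{y\le x}\{N_{j-1}(y)-A_{j-1}(y)+A_j(y)\}\Big\rfloor,\qquad1\le j\le J.$$

The observations are almost surely distinct, and $A_{j-1}-A_j$ is nondecreasing. By induction, $N_j$ has only unit jumps, at a subset of the jump points of $N_{j-1}$. Since $A_j$ is nondecreasing, induction also gives $A_j-j\le N_j\le A_j$.

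Thus $\hat\lambda_j=n^{-1}dN_j$, with $\hat\lambda_{J+1}=0$, is a chain which divides no observation. Its density (18) is $\hat f_{\mathbf h}$, where $h_i=a_j$ and $j$ is the largest index for which $N_j$ jumps at $X_i$.

The measure $e_j=\hat\lambda_j-\lambda_j$ satisfies $|e_j(I)|\le\min\{j/n,P_n(I)\}$ on intervals. Hence $\mathrm E[e_j(I)^2]\le(j/n)^{3/2}P(I)^{1/2}$. By (10), (11), (17) and (18),

$$\mathrm E\|\hat f_{\mathbf h}-g^1\|\le C\sum_{j=1}^J\Big(\frac j{na_j}\Big)^{3/4}=O(\varepsilon^{15/14}).$$

Therefore (21) also holds with $\hat f_{\mathbf h}$ in place of $g^1$.

*Step 4: the inflation.* The measure $\pi_j=\hat\lambda_j-\hat\lambda_{j+1}$ has mass at most $p_j+\beta\le C'p_j$. By (17), this proves $n^{-1}\sum h_i^2\le C'\delta$. By (3) and (4),

$$D(\hat f_{\mathbf h})\le\sum_{j=0}^Ja_j^2\int(M_{a_j}*P_n)\,d\pi_j. \tag{22}$$

We make two replacements in (22). Separating the contribution of $X_1$ from the others shows that $\mathrm E[(M_h*\xi)(X_1)^2]\le C/(nh)$ when $nh\ge1$. Since $\pi_j\le P_n$, the Cauchy–Schwarz inequality gives

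$$\mathrm E\int|M_{a_j}*\xi|\,d\pi_j\le C'\Big(\frac{p_j}{na_j}\Big)^{1/2}\le C'p_j\sqrt\varepsilon,$$

where we used $na_jp_j\ge1/\varepsilon$. Replacing $M_{a_j}*P_n$ by $M_{a_j}*f$ thus changes (22) by $o_p(\delta)$.

Next, the functions $M_{a_j}*f$ vanish at infinity and have uniformly bounded variation. Replacing $\pi_j$ by $\lambda_j-\lambda_{j+1}$ therefore changes the sum by $O(b^2J^2/n)$. This is $o(\delta)$, since $1/n\le\varepsilon^2$ and $J=O(\log(1/\varepsilon))$.

By (20), $\lambda_j-\lambda_{j+1}\le\nu_{p_j}+1\{j=k\}\omega P_n$. Using (17) once more,

$$D(\hat f_{\mathbf h})\le C\theta^{1/4}\delta+s^2\int(M_s*f)\,\omega\,dP_n+o_p(\delta).$$

Now $M_s*f\to f$ uniformly, and $s^2\omega=O(\delta)$. Up to $o(\delta)$, the middle term is

$$s^2\int w\,dP_n=2\int u\,(L_b*P_n)=2\int uf+o_p(\delta),$$

because $\|u\|=O(\delta)$ and $\|L_b*P_n-f\|=o_p(1)$.

*Step 5: conclusion.* Combine Step 4 with (15), (19) and (21). We obtain $Q_b(\hat f_{\mathbf h})\le\Xi+o_p(1)$, for nonnegative random variables $\Xi$ with

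$$\limsup\mathrm E[\Xi]\le\Gamma+C\theta^{1/8}.$$

Proposition 3 implies $\Xi\ge\Gamma-o_p(1)$, so $\mathrm E[(\Gamma-\Xi)_+]\to0$. Hence $\limsup\mathrm E[(\Xi-\Gamma)_+]\le C\theta^{1/8}$. Markov's inequality completes the proof when $\theta$ is small enough. ∎

The main result of this section follows.

*Proposition 7.* Assume (A2).

(I) Let $b\to0$ and $nb\to\infty$. Then $\min_{\mathbf h\in\mathcal H^n}Q_b(\hat f_{\mathbf h})\xrightarrow{p}\Gamma$. Every random sequence $g_n\in\mathcal S_n$ with $Q_b(g_n)\xrightarrow{p}\Gamma$ satisfies

$$nb\,\|g_n-f\|^2\xrightarrow{p}\frac{3\Gamma}5,\qquad\frac{\sqrt n}{b^{3/2}}\{R(g_n)-R_n\}\xrightarrow{p}\frac{2\Gamma}{5\mu}. \tag{23}$$

(II) Let $r\to0$ and $\sqrt n\,r\to\infty$. Then

$$n^2r^3\inf\{R(g)-R_n:\|g-f\|\le r\}\xrightarrow{p}\kappa,$$

whether $g$ ranges over all of $\mathcal S_n$ or only over the estimators (2) with the given kernel $K$.

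*Proof.* (I) The first assertion follows from Propositions 3 and 6. Put $x_n=\varepsilon^{-2}\|g_n-f\|^2$ and $y_n=\delta^{-1}D(g_n)$, so that $x_n+y_n\xrightarrow{p}\Gamma$. For fixed $t>0$, Proposition 3 at the scale $tb$ gives $tx_n+t^{-3/2}y_n\ge\Gamma-o_p(1)$. Therefore

$$(t-t^{-3/2})\,x_n\ge(1-t^{-3/2})\,\Gamma-o_p(1).$$

Letting $t$ tend to one from each side yields $x_n\xrightarrow{p}3\Gamma/5$. Hence $y_n\xrightarrow{p}2\Gamma/5$, and (23) follows.

(II) The lower bound is Proposition 3. For the upper bound, define $b$ by $(1-\eta)nbr^2=3\Gamma/5$, and take the minimizer in (I). By (23), its error is at most $r$ with probability tending to one. Its inflation, multiplied by $n^2r^3$, converges in probability to $(1-\eta)^{-3/2}\kappa$. Let $\eta\to0$. ∎

*Remark 3.* The constant does not depend on $K$. Under (A2), once the bandwidths are free, nothing is gained at first order by optimizing the kernel, or by giving each observation a kernel of its own shape.

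The bandwidths used so far depend on $f$. We finally consider two rules which do not. Both use the Gini mean difference of the estimate as a penalty, through $D$.

**Rule 1.** Minimize $\varepsilon^{-2}\|\hat f_{\mathbf h}\|^2+\delta^{-1}D(\hat f_{\mathbf h})$ over the $\mathbf h\in\mathcal H^n$ with $n^{-1}\sum h_i^2\le\varepsilon\sqrt\delta$.

**Rule 2.** Given a preliminary estimate $\tilde f\in L^2$, which may take negative values, minimize $\varepsilon^{-2}\|\hat f_{\mathbf h}-\tilde f\|^2+\delta^{-1}D(\hat f_{\mathbf h})$ over $\mathbf h\in\mathcal H^n$.

When the population variance is finite, the central limit theorem for $U$-statistics (Hoeffding, 1948) gives

$$\sqrt n(R_n-R)\xrightarrow{d}N(0,\sigma_R^2),\qquad\sigma_R^2=\mu^{-2}\,\mathrm{Var}\big(\mathrm E[|X_1-X_2|\mid X_1]-RX_1\big). \tag{24}$$

Under (A2) we have $\sigma_R>0$, since $\mathrm E|x-X_2|$ is strictly convex on every interval where $f>0$.

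*Proposition 8.* Assume (A2), and let $b\to0$, $nb\to\infty$. Suppose that either

(a) $\mathbf h$ is chosen by Rule 1, $f''$ is bounded, and $nb^5\to0$; or

(b) $\mathbf h$ is chosen by Rule 2, and $\|\tilde f-f\|=o_p(\varepsilon)$.

Then $\hat f_{\mathbf h}$ satisfies (23). In particular, $\hat R=R(\hat f_{\mathbf h})$ satisfies

$$n^2\,\|\hat f_{\mathbf h}-f\|^3\,(\hat R-R_n)\xrightarrow{p}\kappa.$$

If $\hat\sigma_R$ is any consistent estimator of $\sigma_R$, and $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile, the interval $\hat R\mp z_{\alpha/2}\hat\sigma_R/\sqrt n$ has asymptotic coverage $1-\alpha$.

*Proof.* (a) By (4) and the symmetry of $K$,

$$\Big|\int f\hat f_{\mathbf h}-\int f\,dP_n\Big|\le\frac{\|f''\|_\infty}{2n}\sum_ih_i^2.$$

Also $\sqrt\delta/\varepsilon=(nb^5)^{1/4}\to0$. Uniformly on its feasible set, the criterion of Rule 1 therefore equals $Q_b(\hat f_{\mathbf h})+o(1)$ plus a term independent of $\mathbf h$. For each $\eta$, the bandwidths of Proposition 6 are feasible for large $n$. Together with Proposition 3, this shows that the selected bandwidths satisfy $Q_b(\hat f_{\mathbf h})\xrightarrow{p}\Gamma$.

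(b) By the triangle inequality, the square roots of the criterion and of $Q_b(\hat f_{\mathbf h})$ differ by at most $\|\tilde f-f\|/\varepsilon=o_p(1)$, uniformly in $\mathbf h$. Again $Q_b(\hat f_{\mathbf h})\xrightarrow{p}\Gamma$.

In both cases Proposition 7 gives (23). Hence $\sqrt n(\hat R-R_n)=O_p(b^{3/2})=o_p(1)$, and the coverage follows from (24). ∎

*Remark 4.* Suppose that (A2) holds and $f'''\in L^2$. A kernel estimate of order four with bandwidth $n^{-1/7}$ has mean integrated squared error $O(n^{-6/7})$ (Tsybakov, 2009, Section 1.2). It can serve as $\tilde f$ with $b=n^{-1/5}$. Rule 2 then gives one probability density of the form (2), with integrated squared error of order $n^{-4/5}$, whose own Gini index centres a valid confidence interval. This is the combination sought in Remark 3 of Conti and Giorgi (2001). Its inflation is of order $n^{-4/5}$, and no equally accurate member of $\mathcal S_n$ improves even the constant.

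*Remark 5.* The results are asymptotic for fixed $f$. Rules 1 and 2 are finite minimizations, for which we do not claim an efficient algorithm, and we have no closed form for $\gamma$. The lower bound uses that each $g_i$ is nonnegative and has mean $X_i$, so it does not cover signed kernels or kernels whose means are shifted away from the observations.

## RIASSUNTO

*L'aumento dell'indice di Gini dovuto al metodo del nucleo: un limite inferiore esatto*

Si dimostra un limite inferiore asintotico per l'aumento dell'indice di Gini prodotto da ogni lisciamento non negativo che conservi la media di ciascuna osservazione. Se la densità è limitata, continua a tratti e con media positiva, e l'errore in $L^2$ non supera $r$, con $n^{-1/2}\ll r\ll1$, tale limite è $\kappa n^{-2}r^{-3}$. Per densità regolari con varianza finita, esso è raggiunto con ogni nucleo simmetrico non negativo, a variazione limitata e con varianza finita, scegliendo un'ampiezza di banda per ciascuna osservazione. Sotto ulteriori condizioni si ottengono regole basate sui soli dati e intervalli di confidenza asintoticamente validi.

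## SUMMARY

*The inflation of the Gini inequality index under kernel smoothing: a sharp lower bound*

Replacing each observation by a density with the same mean raises the sample Gini index. For a bounded, piecewise continuous population density with positive mean, we show that any such estimate with $L^2$ error at most $r$, where $n^{-1/2}\ll r\ll1$, raises it by at least $(\kappa-o_p(1))n^{-2}r^{-3}$. The constant is expressed through the mean, $\int f^{6/5}$, and an obstacle problem for integrated Brownian motion. For smooth densities with finite variance, it is attained with every symmetric probability kernel of bounded variation and finite variance, using one bandwidth per observation. Under further conditions the bandwidths can be chosen from the data, and the Gini index of the resulting estimate gives asymptotically valid confidence intervals.
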